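# Multilevel coordinate search without local search can need $\varepsilon^{-\Theta(N)}$ evaluations on a concave quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract** Multilevel coordinate search (MCS) is a standard method for bound-constrained black-box global optimization. Its known finite-time bound equals that of simultaneous optimistic optimization (SOO), but rests on assumptions about the boxes and the predicted gains that arise during the run. We analyze MCS without these assumptions, in the version with the default initialization list and no local search. For every objective in $N$ variables that is $\alpha$-Hölder at a maximizer, and with a suitable number of levels, MCS reaches accuracy $\varepsilon$ within $O(\varepsilon^{-17N/\alpha})$ evaluations. Our main result is that an exponent proportional to $N$ is necessary even for strongly concave quadratics. For each $N\ge4$ there is a fixed, ill-conditioned such quadratic on which MCS needs at least $\varepsilon^{-(N-3)/5}$ evaluations for all small $\varepsilon$, however its number of levels is chosen. SOO needs $O(\log^2(1/\varepsilon))$. For the same Hessian and a uniformly random maximizer, the mean cost of MCS is at least $\varepsilon^{-(N-18)/10}$. On Hölder classes with $\alpha\le1$, its worst-case exponent exceeds that of grid search by a factor of at least $1.239$. A variant that balances the shapes of its boxes attains the bound of SOO.

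**Keywords** Global optimization · Black-box functions · Multilevel coordinate search · Space-partitioning · Finite-time analysis · Lower bounds

## 1 Introduction

We consider the problem

$$\text{maximize } f(x)\quad\text{subject to } x\in\mathcal X=[-1,1]^N,\tag{1}$$

where $f$ can be accessed only through its values. Many methods for (1) grow a tree of boxes and refine boxes of several sizes in turn. Examples are DIRECT [6], SOO [8] and the multilevel coordinate search of Huyer and Neumaier [5]. The first two cut a side into equal parts. MCS cuts unevenly and uses a quadratic model to choose some of its cuts. It has done well in large comparisons of derivative-free solvers [9,11].

Finite-time theory is well developed for regular partitions. Near a nondegenerate smooth maximum, SOO reaches accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ evaluations [8], and SequOOL improves this to nearly $O(\log(1/\varepsilon))$ [2]. The dimension affects only the constants. Bounds in terms of near-optimal sets are also known for the Piyavskii–Shubert method [3]. By contrast, a uniform grid uses about $\varepsilon^{-N/\alpha}$ points on an $\alpha$-Hölder function. For the worst-case optimality of such passive search, see [12].

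Less is known about MCS. Huyer and Neumaier proved convergence as the number of levels tends to infinity. Al-Dujaili, Suresh and Sundararajan [1] placed MCS in their multi-scale optimization (MSO) framework and obtained, for the version without local search, the same bound as for SOO. Their theorem assumes that boxes of the same level have comparable, nearly spherical shapes, and that the model predicts a sufficiently large gain in every near-optimal box. These are properties of the run. It has remained open whether the bound holds under assumptions on $f$ alone.

We show that it fails even for concave quadratics, and we determine the correct form of the rate. All our results on MCS concern the version without local search, with the default initialization list.

1. Under local Hölder continuity alone, and with a suitable number of levels, MCS needs $O(\varepsilon^{-17N/\alpha})$ evaluations (Theorem 1).
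2. For $\alpha\le1$, its worst-case cost is $\Omega(\varepsilon^{-1.239N/\alpha})$. It is thus polynomially slower than grid search (Theorem 2).
3. For $N\ge4$, there is a fixed strongly concave quadratic on which its cost is at least $\varepsilon^{-(N-3)/5}$ for all small $\varepsilon$. The bound survives small smooth perturbations that keep the maximizer. An exponent linear in $N$ also survives averaging over the position of the maximizer (Theorem 3).
4. If levels are defined by volume and aspect ratios are kept bounded, the bound of [1] holds with no assumption on the predicted gains (Theorem 4).

To our knowledge, Theorems 1–3 are the first upper and lower rates for MCS that assume nothing about the run. Theorem 3 is the main result.

Section 2 fixes notation, and Sect. 3 specifies MCS. Section 4 contains the theorems and their proofs. Section 5 discusses their scope, and Sect. 6 concludes.

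## 2 Some preliminaries

The norm $\|\cdot\|$ is the maximum norm. We write $f^*=f(x^*)=\max f$ and $\mathcal X_\varepsilon=\{x\in\mathcal X:f(x)\ge f^*-\varepsilon\}$.

**Definition 1** The *cost* $T(f,\varepsilon)$ of a run is the number of distinct points evaluated up to and including the first point of $\mathcal X_\varepsilon$. It is infinite if no such point is evaluated.

Our lower bounds therefore allow function values to be cached. The upper bounds hold even if repeated evaluations are counted.

**Assumption 1** (Local Hölder continuity) There are $L,\alpha>0$ such that $f^*-f(x)\le L\|x-x^*\|^\alpha$ on $\mathcal X$.

**Definition 2** (cf. [1,8]) Given $\alpha$, the function $f$ has *near-optimality dimension at most $d$* if, for each $c>0$, every $r$-separated subset of $\mathcal X_{cr^\alpha}$ has $O(r^{-\alpha d})$ points, for $0<r\le1$.

One can always take $d=N/\alpha$. If $f^*-f(x)$ lies between two positive multiples of $\|x-x^*\|^2$, one can take $\alpha=2$ and $d=0$.

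Three constants appear throughout:

$$q=\frac{\sqrt5-1}{2},\qquad a=\frac{2q}{3}=0.4120\ldots,\qquad b=\frac{2q^2}{3}=0.2546\ldots$$

They satisfy $q+q^2=1$ and $a+b+\frac13=1$.

## 3 Multilevel coordinate search (MCS)

### 3.1 The procedure

We state the method of [5] for maximization, with the initialization list $\{-1,0,1\}$ in every coordinate and the starting point $0$. The safeguards for very large intervals are inactive on $\mathcal X$. Arithmetic is exact, and ties may be broken in any way.

**Boxes.** A box has an evaluated *base point* $x$, a *level* $s$, and *counts* $n_1,\dots,n_N$. The count $n_i$ is the number of splits along coordinate $i$ in its history. The *value* of the box is $f(x)$. If $n_i=0$, its $i$th side is $[-1,1]$ and $x_i=0$. Otherwise $x_i$ is one endpoint of that side, and $y_i$ denotes the other.

**Splits.** A *golden cut* divides the segment between two evaluated points into a *long part* and a *short part*, of relative lengths $q$ and $q^2$. The long part adjoins the better point. Each part takes the evaluated point that it adjoins as its base. When a box of level $s$ is split, long parts get level $s+1$ and short parts get level $s+2$. There are two kinds of split along coordinate $i$.

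- A *list split* is used when $n_i=0$. It evaluates $f$ with $x_i$ replaced by $\pm1$ and makes golden cuts in $[-1,0]$ and $[0,1]$. There are four children.
- A *split at $z$* is used when $n_i\ge1$. It evaluates $f$ with $x_i$ replaced by $z$ and makes a golden cut between $x_i$ and $z$. If $z\ne y_i$, the *remainder* between $z$ and $y_i$ is a third child, based at the new point. Its level is $s+1$ if it is longer than the short part, and $s+2$ otherwise.

**Initialization.** The root has level 1 and base $0$. For $i=1,\dots,N$, the current box undergoes a list split along $i$, and a child of highest value becomes current. If two children share the best base point, the one containing the maximizer of the parabola through the three list values is taken. The coordinates are then given *priorities*, in decreasing order of the ranges of these parabolas.

**The model.** MCS fits a separable quadratic model to the most recent differences measured along each coordinate. In terms of chords, the rule is as follows.

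Each side with $n_i\ge1$ carries two chords, with the slopes of $f$ measured when they were created. After a list split, they join the base coordinate to the other two list points. After a split at $z$, they are the new chord from $x_i$ to $z$ and the newer chord of the parent. If the parent's chords came from a list split, either may be kept.

Let $e_i$ be the polynomial of degree at most two that vanishes at the base coordinate and has these chord slopes. Thus $e_i'$ is the affine function that equals each slope at the midpoint of its chord, and

$$e_i(\xi)=(\xi-x_i)\,e_i'\!\left(\tfrac{\xi+x_i}{2}\right).\tag{2}$$

The *expected gain* $\hat e_i$ is the maximum of $e_i$ between $x_i+(y_i-x_i)/10$ and $y_i$. If $n_i=0$, it is the improvement obtained along coordinate $i$ during initialization.

**Processing a box of level $s$.**

1. *Splitting by rank.* If
$$s>2N\big(\min_j n_j+1\big),\tag{3}$$
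split along the coordinate of highest priority among those of least count. Use a list split if that count is zero, and otherwise split at $z=x_i+\frac23(y_i-x_i)$.
2. *Splitting by gain.* If (3) fails, apply the *gain test*
$$f(x)+\max_i\hat e_i>f_{\rm best},\tag{4}$$
where $f_{\rm best}$ is the best value evaluated so far. If the test passes, split along a coordinate of maximal expected gain, by the list or at the point attaining that gain. If it fails, raise the level of the box by one.

**Sweeps.** A sweep visits the levels $s=1,\dots,s_{\max}-1$ in order. At each nonempty level it processes one box of highest value among the unsplit boxes currently there. MCS repeats sweeps as long as some unsplit box has level below $s_{\max}$.

### 3.2 MCS in the literature

The closest earlier result is [1, Theorem 5]. Under the assumptions on the run described in Sect. 1, and with enough levels, it gives cost $O(s_{\max}\log(1/\varepsilon))$ for $d=0$ and $O(s_{\max}\varepsilon^{-d})$ for $d>0$. Theorem 3 shows that these assumptions cannot be dropped.

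Slow convergence of DIRECT, caused by its improvement threshold, was studied in [4]. The mechanism found here is different. Our construction holds the algorithm on a periodic trajectory, an idea familiar from the counterexamples of Powell for coordinate search [10] and McKinnon for the Nelder–Mead method [7].

### 3.3 Discussion on the splitting rules

A split by rank divides a side in the proportions $a$, $b$ and $1/3$. Rule (3) balances how often the coordinates are split, but it does not look at side lengths. One side can therefore become exponentially longer than the others.

The value of such a box is governed by its long side. Many thin boxes of the same level then fit next to it and have almost the same value. The proof of Theorem 3 arranges for exponentially many of them to be slightly better than the box that leads to the maximizer, and shows that MCS must create them all first.

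## 4 Convergence analysis of MCS

### 4.1 Theoretical framework for convergence

#### 4.1.1 Three basic lemmas

The first lemma drives both lower bounds.

**Lemma 1** *When a sweep selects a box $B$ at level $s$, no unsplit box of level at most $s$ has a greater value than $B$.*

*Proof* Processing a box at level $l$ leaves a box at level $l+1$ whose value is at least as large. This is clear if the level is merely raised. After a split, a best point among those involved, which include the old base, is the base of a long part.

Let $B'$ be an unsplit box of level $l\le s$. Boxes enter level $l$ only from lower levels, so $B'$ was already there when the current sweep visited $l$. The box selected at $l$ was therefore at least as good as $B'$. By the first paragraph, the selected values do not decrease from level $l$ to level $s$. ∎

The next lemma is a quantitative form of the convergence argument in [5].

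**Lemma 2** *A box of level $s$ satisfies $\min_jn_j\ge s/(2N)-2$.*

*Proof* Let $k=\min_jn_j$ and $\Phi=Nk+|\{j:n_j>k\}|$. We claim that $s\le2\Phi+2N+2$. This holds at the root, and $\Phi$ never decreases along a branch.

A split by rank or during initialization raises $\Phi$ by at least one and the level by at most two. Any other step starts from $s\le2N(k+1)\le2\Phi+2N$ and raises the level by at most two. This proves the claim. Since $\Phi\le Nk+N-1$, we get $s\le2N(k+2)$. ∎

**Lemma 3** *Suppose a side was produced by a list split or a split by rank. Changing each of its chord slopes by at most $\Delta$ changes $e_i'$ by at most $13\Delta$ on that side.*

*Proof* Let $m,m'$ be the chord midpoints. The change at $\xi$ is at most $\Delta(1+2|\xi-m|/|m-m'|)$. After a list split, $|m-m'|\ge1/2$ and $|\xi-m|\le2$.

Otherwise let $I$ be the parent side. The two chords join its base to $z$ and to a point $z'$ outside the interior of $I$. Hence $|m-m'|=|z-z'|/2\ge|I|/6$. Taking $m$ to be the newer midpoint, we also have $|\xi-m|\le|I|$. ∎

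#### 4.1.2 A convergence theorem

**Theorem 1** (Convergence of MCS) *Let $f$ satisfy Assumption 1, and let $0<\varepsilon\le L$. Put*

$$k=\left\lceil\log_{10/9}\!\big(2(L/\varepsilon)^{1/\alpha}\big)\right\rceil,\qquad \kappa=\frac{2\ln(1+\sqrt2)}{\ln(10/9)}=16.73\ldots$$

*If $s_{\max}>2N(k+2)$, then, with an absolute constant $C$,*

$$T(f,\varepsilon)\le s_{\max}\,C^N(L/\varepsilon)^{\kappa N/\alpha}.$$

*In particular, the least admissible $s_{\max}$ gives $T(f,\varepsilon)=O(\varepsilon^{-17N/\alpha})$.*

*Proof* The pairs (box, level) that occur in a run form a tree. We count them with a Kraft-type inequality. Put $\theta=\sqrt2-1$ and $\omega=2\theta+2\theta^2>1$. Give a pair of level $l$ the weight $\theta^l\omega^{u}$, where $u$ is its number of zero counts.

Since $2\theta+\theta^2=1$, the children of a pair have total weight at most its own. Pairs of the same level form an antichain, so at most $\omega^N\theta^{1-l}$ of them have level $l$. Thus at most $\omega^N\theta^{-s}$ pairs have level at most $s$.

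Take $s=2N(k+2)$. While an unsplit box of level at most $s$ exists, each sweep processes one of these pairs. A sweep costs at most $2s_{\max}$ evaluations. Hence all unsplit boxes have level above $s$ within $2N+1+2s_{\max}\omega^N\theta^{-s}$ evaluations.

By Lemma 2, all their counts then exceed $k$. Every split multiplies the side it cuts by at most $9/10$. The base of a box containing $x^*$ is therefore within $2(9/10)^k$ of $x^*$, and so lies in $\mathcal X_\varepsilon$. Substituting the value of $s$ gives the bound. ∎

### 4.2 Analysis on Hölder functions

A uniform grid of $\lceil(L/\varepsilon)^{1/\alpha}\rceil^N$ points suffices under Assumption 1. MCS does not attain this exponent.

**Theorem 2** (MCS can be slower than grid search) *Let $N\ge1$, $0<\alpha\le1$ and $0<\varepsilon\le L/16$. There is an $f$ with $|f(x)-f(x')|\le L\|x-x'\|^\alpha$ on $\mathcal X$ such that, for every $s_{\max}$,*

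$$T(f,\varepsilon)\ge c^N(L/\varepsilon)^{\kappa_0N/\alpha},\qquad\kappa_0=\frac{\ln3}{\ln(1/a)}=1.2390\ldots,$$

*where $c>0$ depends only on $\alpha$.*

*Proof* Let $k\ge1$ be the largest integer with $\frac L2(qa^{k-1}/2)^\alpha\ge2\varepsilon$. Put $U=[0,qa^{k-1}]^N$ and

$$f_0(x)=-\frac{\varepsilon}{4N}\sum_ix_i,\qquad f(x)=f_0(x)+\frac L2\operatorname{dist}(x,\mathbb R^N\setminus U)^\alpha .$$

Then $f$ satisfies the Hölder condition, and $\mathcal X_\varepsilon$ lies in the interior of $U$.

Until it evaluates a point in that interior, MCS sees only $f_0$. Its models are then exact for $f_0$, and initialization finds the maximum of $f_0$. So every gain test fails.

Follow the branch of boxes containing $U$. These boxes have base $0$ and keep the long part at each split. The branch reaches $U$ when all counts equal $k$, and its earlier splits evaluate no point in the interior of $U$. Thus $U$ must be selected for a split by rank, at a level above $2N(k+1)$, before $\mathcal X_\varepsilon$ is reached.

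Initialization also creates $V=[-1,-q^2]^N$, with all counts equal to one. On $V$ we have $f>0=f(0)$. When $U$ is selected for splitting, Lemmas 1 and 2 show that every unsplit box in $V$ has all counts at least $k$. The subtree rooted at $V$ is ternary, so it has at least $3^{N(k-1)}$ leaves. A point is the base of at most $2^N$ of them. Hence $T(f,\varepsilon)\ge(3^{k-1}/2)^N$.

Finally, the maximality of $k$ gives $a^{-k}>\frac q2(L/4\varepsilon)^{1/\alpha}$, and $3^k=(a^{-k})^{\kappa_0}$. ∎

### 4.3 Analysis on concave quadratics

Given a positive definite matrix $A$ and a number $\tau>0$, let $\mathcal F(x^*)$ be the set of $C^1$ functions satisfying

$$\|\nabla f(x)+2A(x-x^*)\|\le\tau\|x-x^*\|\qquad(x\in\mathcal X).\tag{5}$$

This set contains the quadratic $-(x-x^*)^{\mathsf T}A(x-x^*)$. It also contains every $C^2$ function that is stationary at $x^*$ and whose Hessian is uniformly close enough to $-2A$.

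**Theorem 3** (Polynomial cost on concave quadratics) *Let $N\ge4$ and $0<\delta<1$. There are a positive definite $A$, numbers $\tau>0$ and $t^*\in(0,1)$, and a set $G\subset[-1,1]^{N-3}$ of relative volume at least $1-\delta$ such that the following hold for all sufficiently small $\varepsilon$.*

*(a) If $x^*=(t^*,t^*,t^*,-1,\dots,-1)$ and $f\in\mathcal F(x^*)$, then $T(f,\varepsilon)\ge\varepsilon^{-(N-3)/5}$.*

*(b) If $x^*=(t^*,t^*,t^*,\xi)$ with $\xi\in G$, and $f\in\mathcal F(x^*)$, then $T(f,\varepsilon)\ge\varepsilon^{-(N-3)/10}$.*

*(c) If $x^*$ is uniform in $\mathcal X$ and $f(x)=-(x-x^*)^{\mathsf T}A(x-x^*)$, then the mean of $T(f,\varepsilon)$ is at least $\varepsilon^{-(N-18)/10}$.*

*The threshold on $\varepsilon$ in (b) may depend on $\xi$. None of the thresholds depends on $s_{\max}$, which may be chosen with knowledge of $f$ and $\varepsilon$.*

We first prescribe how the sides should shrink and choose the quadratic. We then show that MCS follows the prescription, and finally count the boxes that it must create. Coordinates $1,2,3$ are called *slow*. The other $M=N-3$ coordinates are called *fast*.

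#### 4.3.1 The slow and fast intervals

Fix an integer $p\ge2$. Define intervals $D_k=[t_k,t_k+w_k]$, starting from $D_1=[0,q]$, by

$$(t_{k+1},w_{k+1})=\begin{cases}(t_k+\frac23w_k,\ \frac13w_k)&\text{if }p\mid k\quad(\text{a move}),\\ (t_k,\ aw_k)&\text{otherwise}\quad(\text{a stay}).\end{cases}$$

Set also $t_0=0$ and $w_0=1$. Let $t^*$ be the common point of the $D_k$. Its relative position in $D_k$ is periodic in $k$ and lies strictly between 0 and 1. Consequently

$$\operatorname{dist}(t^*,\partial D_k)\ge cw_k,\qquad w_k=e^{-\lambda k+O(1)},\qquad\lambda=\frac{(p-1)\ln(1/a)+\ln3}{p}<1.\tag{6}$$

Throughout Sect. 4.3, the positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $p$.

For the fast coordinates, apply a list split to $[-1,1]$ with a strictly increasing objective. Then repeatedly split every interval by rank. This gives partitions $\mathcal P_1,\mathcal P_2,\dots$ into intervals with specified bases. They do not depend on which increasing objective is used. At every golden cut, the long part lies to the right of the short part.

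**Definition 3** Suppose $\xi\in[-1,1]$ lies in exactly one interval $J_l(\xi)$ of each $\mathcal P_l$. It has *rate* $\beta$ if

- both $|J_l(\xi)|$ and $\operatorname{dist}(\xi,[-1,1]\setminus J_l(\xi))$ equal $e^{-\beta l+o(l)}$; and
- the indices $l$ for which $J_{l+1}(\xi)$ is the short part of $J_l(\xi)$ have a positive limiting density.

It is *$R$-regular* if $|J_l(\xi)|\le Rw_l$ for all $l\ge1$.

**Lemma 4** *The point $-1$ has rate $\beta_1=\ln(1/b)=1.3678\ldots$ and is 1-regular. Almost every point has rate*

$$\beta_2=a\ln(1/a)+b\ln(1/b)+\tfrac13\ln3=1.0798\ldots$$

*and is $R$-regular for some $R$.*

*Proof* We have $J_l(-1)=[-1,-1+q^2b^{l-1}]$, which is always a short part. This gives the first assertion.

For uniform $\xi$, the successive ratios $|J_{l+1}|/|J_l|$ are independent. They take the values $a,b,1/3$ with probabilities $a,b,1/3$. The strong law of large numbers gives the rate of $|J_l|$ and the density of short parts. The probability that $\xi$ is within $|J_l|/l^2$ of an endpoint of $J_l$ is at most $2/l^2$, so the Borel–Cantelli lemma gives the distance condition. Regularity follows from $\beta_2>\lambda$. ∎

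Choose $R\ge2$ so large that the set $G$ of vectors whose $M$ entries are $R$-regular and have rate $\beta_2$ has relative volume at least $1-\delta$.

#### 4.3.2 The quadratic

Let $\eta,\mu>0$ be sufficiently small in terms of $p$, and put $\nu=\mu^2/R$. Write $v=x-x^*$ and $\sigma=-(v_1+v_2)/2$. Define $A$ by

$$v^{\mathsf T}Av=(v_1-v_2)^2+\eta\Big[\sigma^2+(\sigma+\mu v_3)^2+\frac1M\sum_{j\ge4}(\sigma-\nu v_j)^2\Big].\tag{7}$$

This form is positive definite. Its first term creates a diagonal ridge, along which the coordinate models will predict no gain. The third coordinate will keep each relevant box below an earlier value, which prevents gain splits in the fast coordinates. The last sum makes $f$ increase slightly in every fast coordinate.

Choose $\tau\le\eta\mu\nu/(MR)$ small enough that integrating (5) gives

$$\tfrac12v^{\mathsf T}Av\le f(x^*)-f(x)\le\tfrac32v^{\mathsf T}Av.\tag{8}$$

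Thus $x^*$ is the unique maximizer of every $f\in\mathcal F(x^*)$, with $\alpha=2$ and $d=0$.

Now fix $K\ge1$ and $f\in\mathcal F(x^*)$. Until the end of Sect. 4.3.3, assume

$$|x_i^*-t^*|\le\eta\mu w_K\qquad(i=1,2,3).\tag{9}$$

For $0\le l\le K$, put

$$\Omega_l=\{x\in\mathcal X:\ |x_i-t^*|\le2w_l\ (i\le3),\ \ |x_j-x_j^*|\le Rw_l\ (j\ge4)\}.$$

These sets decrease with $l$, and $\Omega_0=\mathcal X$. On $\Omega_l$, equations (5), (7) and (9) give

$$\partial_1f=-2(x_1-x_2)+O(\eta w_l),\qquad\partial_2f=-2(x_2-x_1)+O(\eta w_l),\tag{10}$$

$$\partial_3f=-2\eta\mu\big(\sigma+O(\mu w_l)\big),\qquad\partial_jf=\frac{2\eta\nu}{M}\big(\sigma+O(\mu w_l)\big)\quad(j\ge4).\tag{11}$$

If also $x_1,x_2\in\{t_l,t_{l+1}\}$, then $\sigma\asymp w_l$ by (6). In that case

$$-\partial_3f\asymp\eta\mu w_l,\qquad\partial_jf\asymp\frac{\eta\nu}{M}w_l\quad(j\ge4).\tag{12}$$

In particular, $f$ strictly decreases in coordinate 3 and strictly increases in each fast coordinate there.

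We can now follow the initialization. Along each of the first two axes, the values at $\pm1$ are $f(0)-1+O(\eta)$. The value at $1$ exceeds that at $-1$ by $2\eta(3t^*+O(\mu))>0$. In both coordinates, the selected side is therefore $[0,q]$, with base $0$.

Along the third axis $f$ decreases. Its list split creates a box

$$B_0=D_1^3\times[-1,1]^M$$

of level 4 with base $0$. Initialization continues in a different box, based at $(0,0,-1,0,\dots,0)$.

By (10) and (12), the ranges of the initial parabolas are $\asymp1$ in coordinates 1 and 2, $\asymp\eta\mu$ in coordinate 3, and $O(\eta\mu^2)$ in the fast coordinates. The priority order is thus coordinates 1 and 2 in some order, then coordinate 3, then the fast coordinates. The remaining argument is symmetric in the first two, so we assume that 1 precedes 2.

#### 4.3.3 Following the prescribed intervals

**Definition 4** A box equal to or descended from $B_0$, with all counts at most $K$, is *tame* if every split from $B_0$ down to it was by rank, and every box on that branch satisfies the following conditions.

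- Each slow side is $D_{n_i}$, with base coordinate $t_{n_i}$.
- Each fast side with $n_j\ge1$ is an interval of $\mathcal P_{n_j}$, with its specified base, and is contained in $[x_j^*-Rw_{n_j},\,x_j^*+Rw_{n_j}]$.

A tame box belongs to *round* $k$ if its least count is $k$. We regard the initial list splits as part of round 0. Put $s_k=2N(k+1)+1$.

**Lemma 5** *Tame boxes have the following properties, whatever happens elsewhere in the run.*

*(i) In round $k<K$, a split by rank along a slow coordinate has a child with side $D_{k+1}$, base coordinate $t_{k+1}$, and level one higher. Along a fast coordinate, it divides the side according to $\mathcal P_{k+1}$.*

*(ii) Every gain test fails.*

*(iii) Along a tame branch, the splits of round $k$ below initialization occur in priority order. They start at level $s_k$ and stay below level $s_{k+1}$. For $k\ge1$, the slow splits occur at levels $s_k$, $s_k+1$ and $s_k+2$.*

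*Proof* **(i)** For a stay, (10) and (12) show that the new point is worse than the base in each slow coordinate. The long part is then $D_{k+1}$. For a move, $D_{k+1}$ is the remainder, which rises by one level because $1/3>b$. The assertion about fast coordinates follows from (12).

**(ii)** Once a round has begun, (3) continues to hold until the least count increases. A gain test can therefore be applied only to $B_0$ or to a box whose counts all equal some $k\ge1$. For $B_0$, take $k=1$ below. The slow base coordinates equal $t_k$. All chords in use were measured in $\Omega_{\max(k-2,0)}$, and $w_{\max(k-2,0)}\asymp w_k$.

*Coordinates 1 and 2.* Write $\zeta=(\xi-t_k)/w_k$, and divide slopes by $w_k$. By (2), the expected gain is negative if $e_i'$ is negative for $1/20\le\zeta\le1/2$.

First omit the error terms in (10). If neither of the last two rounds was a move, both chords were measured with the other of these two coordinates equal to $t_k$. The model derivative is then $-2\zeta$. This covers $k=1,2$, whichever list chord is kept.

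Two moves are never consecutive. The remaining cases have the following (midpoint, slope) pairs, with the upper sign for coordinate 1 and the lower sign for coordinate 2.

| Round of the move | Newer chord | Older chord |
|---|---|---|
| $k-1$ | $(-1,\ \mp2)$ | $\left(\frac{3}{2q}-2,\ -\frac3q\right)$ |
| $k-2$ | $\left(\frac1{2q},\ -\frac1q\right)$ | $\left(-\frac3{2q},\ \mp\frac3q\right)$ |

In the first row, the older pair is $(0.427\ldots,-4.854\ldots)$. For either sign, the affine interpolant is decreasing and is below $-2$ at $\zeta=0$.

In the second row, the lower sign gives exactly $-2\zeta$. The upper sign gives at most $-1/q$ between the two midpoints, and this interval contains $[1/20,1/2]$.

In every case, the derivative is at most $-1/10$ on the required interval. By Lemma 3, restoring the error terms changes it by $O(\eta)$. Hence $\hat e_1,\hat e_2<0$.

*Coordinate 3.* Let $\sigma_l$ be the value of $\sigma$ at $x_1=x_2=t_l$. Coordinate 3 is split after the first two. By (11), its newer and older slopes are therefore $-2\eta\mu\sigma_k$ and $-2\eta\mu\sigma_{k-1}$, up to errors $O(\eta\mu^2w_k)$.

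Unless round $k-1$ was a move, these main terms are equal. If it was a move, then $\sigma_{k-1}>\sigma_k$, and the midpoints are those in the first row of the table. The interpolant of the main terms is then decreasing, and the side lies to the right of the newer midpoint. In both cases, Lemma 3 gives

$$e_3'\le-2\eta\mu\sigma_k+O(\eta\mu^2w_k)<0$$

on the side. Hence $\hat e_3<0$.

*Fast coordinates.* By (12), Lemma 3 and the bound $2Rw_k$ on the side length,

$$\hat e_j\le C\eta\nu Rw_k^2=C\eta\mu^2w_k^2.\tag{13}$$

For $B_0$, the same bound follows by applying (12) to the initial list splits.

It remains to find an earlier point that is better by more than this amount. Let $l<k$ be the last move. Let $x'$ be the base of the ancestor that was split along coordinate 3 in round $l$. Then

$$x_1'=x_2'=t_k,\qquad x_3'=t_k-\tfrac23w_l.$$

If there has been no move, take $l=0$ and $x'=(0,0,-1,0,\dots,0)$.

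In either case $k-l\le p$, so $w_l\asymp w_k$. Both $x'$ and the current base $x$ lie in $\Omega_l$. Integrating (12) between them gives

$$f_{\rm best}-f(x)\ge f(x')-f(x)\ge c\eta\mu w_k^2-C\eta\mu^2w_k^2.\tag{14}$$

For small $\mu$ this exceeds the right side of (13), so the gain test fails.

**(iii)** By (ii), a box waiting to begin round $k$ is raised until it reaches $s_k$. The round then has at most $N$ splits, each adding at most two levels. These splits occur below $s_k+2N=s_{k+1}$, and the round ends at level at most $s_{k+1}$. Induction starts from the level $4<s_0$ of $B_0$. The levels of the slow splits follow from (i). ∎

Each tame box thus has a *due level*, at which it is split if selected. Its level cannot exceed its due level while it remains unsplit.

#### 4.3.4 Counting the competing boxes

**Lemma 6** *Let $x_4^*,\dots,x_N^*$ be $R$-regular and have a common rate $\beta>\lambda$. Let*

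$$0<\gamma<\gamma(p,\beta):=\frac{\ln3}{2}\Big(\frac1\lambda-\frac1\beta\Big).\tag{15}$$

*There is an $\varepsilon_0>0$ such that, if $\varepsilon<\varepsilon_0$ and $|x_i^*-t^*|\le\sqrt\varepsilon$ for $i\le3$, then*

$$T(f,\varepsilon)\ge\varepsilon^{-\gamma M}$$

*for every $f\in\mathcal F(x^*)$ and every $s_{\max}$.*

*Proof* We may assume that MCS reaches $\mathcal X_\varepsilon$. Let $\hat x$ be the first such point. By (8), its distance from $(t^*,t^*,t^*,x_4^*,\dots,x_N^*)$ is at most $r=C_A\sqrt\varepsilon$, where $C_A\ge1$ depends only on $A$.

Put $\Lambda=\ln(1/r)$. For a small fixed $\vartheta>0$, set

$$i_0=\left\lfloor\frac{(1-2\vartheta)\Lambda}{\beta}\right\rfloor,\qquad i_1=\left\lfloor\frac{(1-\vartheta)\Lambda}{\beta}\right\rfloor,\qquad K=\left\lfloor\frac{(1-3\vartheta)\Lambda}{\lambda}\right\rfloor.$$

For small $\varepsilon$ we have $1\le i_0<i_1<K$. Since $r/w_K\to0$, condition (9) holds, and the slow coordinates of $\hat x$ lie in the interior of $D_K$. Definition 3 gives, for each fast coordinate $j$,

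$$|J_{i_0}(x_j^*)|\le w_K,\qquad\operatorname{dist}\big(x_j^*,[-1,1]\setminus J_{i_1}(x_j^*)\big)>r.\tag{16}$$

It also gives an index $l_j\in[i_0,i_1)$ such that $J_{l_j+1}(x_j^*)$ is a short part. The required smallness of $\varepsilon$ does not depend on the slow coordinates of $x^*$, on the choice of $f$, or on the run.

*The successful branch.* Consider the box whose split evaluates $\hat x$, together with its ancestors. All contain $\hat x$, and all are split. Initialization evaluates no point whose first coordinate is interior to $D_K$, so this branch passes through $B_0$.

By induction with Lemma 5, it stays tame until all counts equal $K$. Indeed, its slow sides must be the intervals $D_l$. By (16), its $j$th side of count $l\le i_1$ is $J_l(x_j^*)$, which is short enough by regularity. Its later sides lie in $J_{i_0}(x_j^*)$, and so lie within $w_K$ of $x_j^*$. The branch cannot end earlier, because no split of a tame box in a round below $K$ evaluates a point whose first coordinate is interior to $D_K$.

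Write this part of the branch as $B_0,B_1,\dots,B_m$, where all counts of $B_m$ equal $K$.

*The rival branches.* A *rival branch* $B_0'=B_0,B_1',\dots,B_m'$ has the same order of splits and the same slow sides. In fast coordinate $j$, it takes

- the same sides as the successful branch through count $l_j$;
- the long part at each further split through count $i_1$;
- any of the three parts at each further split through count $K$.

There are $3^{M(K-i_1)}$ rival branches. By (16), their boxes are tame whenever they are created. We show that they are all created before $B_m$ is split.

At count $l_j+1$, the rival side lies to the right of a golden cut and the successful side lies to its left. Later splits by rank never make that cut a base coordinate. From then on, every base coordinate $j$ of the rival exceeds every base coordinate $j$ of the successful branch.

For each $h<m$, we choose a comparison box $B_{\phi(h)}$.

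1. Suppose $B_h'$ belongs to a round below $i_1$, or is to be split along a slow coordinate. Put $\phi(h)=h$. In rounds below $i_1$, the rival takes either the same part as the successful branch or a long part. Its due level is therefore no greater. For slow splits, the due levels agree by Lemma 5(iii).
2. Otherwise $B_h'$ is to be split along a fast coordinate in a round $l\ge i_1$. Let $B_{\phi(h)}$ be the box that begins round $l+1$ on the successful branch. Its due level $s_{l+1}$ exceeds that of $B_h'$.

In both cases, the two boxes have the same slow base coordinates. The fast base coordinates of $B_h'$ are at least those of $B_{\phi(h)}$, and one inequality is strict unless $B_h'=B_h$. Both bases lie in $\Omega_l$, where $l$ is the round of $B_h'$. By (12), either $B_h'=B_h$, or $B_h'$ has strictly greater value than $B_{\phi(h)}$ and no greater due level.

We claim that $B_h'$ is split no later than $B_{\phi(h)}$, and strictly earlier if $B_h'\ne B_h$. The map $\phi$ is nondecreasing and satisfies $\phi(h)\ge h$. The claim for $h-1$, with Lemma 5, thus shows that $B_h'$ exists when $B_{\phi(h)}$ is selected for splitting. If $B_h'=B_h$, the claim is immediate. Otherwise Lemma 1 shows that $B_h'$ has already been split. This proves the claim by induction.

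All $3^{M(K-i_1)}$ final rival boxes are therefore created before $B_m$ is split. Their interiors are disjoint and their bases are vertices, so at most $2^N$ of them share a base. Hence

$$T(f,\varepsilon)\ge2^{-N}3^{M(K-i_1)}.$$

Since $\Lambda\sim\frac12\ln(1/\varepsilon)$, a sufficiently small $\vartheta$ gives the result. ∎

*Proof of Theorem 3* Take $p=20$, so that $\lambda=0.89727\ldots$ Then

$$\gamma(20,\beta_1)=0.210\ldots>\tfrac15,\qquad\gamma(20,\beta_2)=0.103\ldots>\tfrac1{10}.$$

Parts (a) and (b) follow from Lemmas 4 and 6.

For (c), use Lemma 6 with $\gamma=0.102$. Its threshold is determined by measurable conditions on the fast coordinates. Hence there is a subset of $G$, of relative volume at least $(1-\delta)/2$, on which one threshold works. Independently, the three slow coordinates lie within $\sqrt\varepsilon$ of $t^*$ with probability $\varepsilon^{3/2}$. For small $\varepsilon$, the mean cost is therefore at least

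$$\tfrac{1-\delta}{2}\,\varepsilon^{3/2-0.102(N-3)}\ge\varepsilon^{-(N-18)/10}.\qquad∎$$

### 4.4 Analysis of a balanced variant

Both lower bounds exploit the mismatch between levels and side lengths. Fix $\Gamma\ge1$. *Balanced MCS* keeps the initialization, models, golden cuts and sweeps, with three changes.

1. The level of a box $B$ is $1+\lfloor\log_{10/9}(2^N/\operatorname{vol}B)\rfloor$.
2. The gain test is always applied, but only to coordinates whose side is at least $1/\Gamma$ times the longest side. A proposed $z$ is replaced by $y_i$ if the remainder would be shorter than one tenth of the side.
3. If the test fails, a longest side is split, by the list or at $z=x_i+\frac23(y_i-x_i)$.

These changes enforce the geometric assumptions of [1], after which the counting argument of [1,8] applies.

**Theorem 4** (Convergence of balanced MCS) *Let $f$ satisfy Assumption 1 and have near-optimality dimension at most $d$. There is a constant $C_0$ such that, for $0<\varepsilon\le1/2$ and $s_{\max}\ge C_0\log(1/\varepsilon)$, balanced MCS has cost*

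$$O\big(s_{\max}\log(1/\varepsilon)\big)\quad\text{if }d=0,\qquad O\big(s_{\max}\varepsilon^{-d}\big)\quad\text{if }d>0.$$

*The constants may depend on $f$, $N$ and $\Gamma$.*

*Proof* Every split multiplies the side it cuts by a factor between $q^2/10>1/27$ and $9/10$. By induction, the ratio of the longest to the shortest side is at most $27\Gamma$. Put $\rho=(9/10)^{1/N}$. All sides of a box of level $l$ are then within constant factors of $\rho^l$. Levels increase strictly along branches, so distinct boxes of the same level have disjoint interiors.

By Assumption 1, there is a $c_0$ such that a box of level $l$ containing $x^*$ has its base in $\mathcal X_{c_0\rho^{\alpha l}}$. Call any box of level $l$ with its base in this set *good*. Definition 2 covers the set by $O(\rho^{-\alpha dl})$ balls of radius $\rho^l$. Comparing volumes gives the same bound for the number of good boxes of level $l$.

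Let $s$ be the least positive integer with $c_0\rho^{\alpha s}\le\varepsilon$. Choose $C_0$ so that $s<s_{\max}$. While an unsplit box containing $x^*$ has level at most $s$, each sweep splits a good box of level at most $s$. This can continue for only $O(\sum_{l\le s}\rho^{-\alpha dl})$ sweeps. After that, the base of a box containing $x^*$ lies in $\mathcal X_\varepsilon$. Each sweep costs at most $2s_{\max}$ evaluations, which proves the bounds. ∎

## 5 Discussion

Table 1 collects the bounds.

**Table 1** Worst-case cost as $\varepsilon\to0$, with a suitable depth limit and with constant factors omitted. The last column concerns $N\ge4$ and a fixed strongly concave quadratic whose stationary point lies in $\mathcal X$.

| Algorithm | $\alpha$-Hölder functions, $\alpha\le1$ | Concave quadratics |
|---|---|---|
| Uniform grid | $\varepsilon^{-N/\alpha}$ | at most $\varepsilon^{-N/2}$ |
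| SOO [8] | at most $\varepsilon^{-N/\alpha}\log(1/\varepsilon)$ | at most $\log^2(1/\varepsilon)$ |
| MCS, upper bound | $\varepsilon^{-17N/\alpha}$ | $\varepsilon^{-17N/2}$ |
| MCS, lower bound | $\varepsilon^{-1.239N/\alpha}$ | $\varepsilon^{-(N-3)/5}$ |
| Balanced MCS | at most $\varepsilon^{-N/\alpha}\log(1/\varepsilon)$ | at most $\log^2(1/\varepsilon)$ |

In terms of regret, Theorems 1 and 3 show that optimally tuned MCS has error $n^{-\Theta(1/N)}$ after $n$ evaluations on the quadratic of Theorem 3(a). Without its assumptions on the run, the bound of [1] would predict $e^{-\Omega(\sqrt n)}$.

### 5.1 A worked example

The simplest instance has $p=2$, so that stays and moves alternate. Then

$$t^*=\frac{2qa}{3-a}=0.19679\ldots,\qquad\lambda=\tfrac12\ln(3/a)=0.9926\ldots$$

Take $x^*=(t^*,t^*,t^*,-1,\dots,-1)$. Along the branch containing $x^*$, a slow side shrinks by an average factor $\sqrt{a/3}=0.3705\ldots$ per round, and a fast side shrinks by $b=0.2546\ldots$ The aspect ratio thus grows by about $1.455$ per round, while every gain test fails.

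This exhibits the failure of sphericity directly. Lemma 6 already gives $T(f,\varepsilon)\ge\varepsilon^{-0.15(N-3)}$ for small $\varepsilon$.

### 5.2 Scope of the results

The lower bounds concern the partitioning phase of MCS, which is the algorithm analyzed in [1]. They do not cover the optional local search of [5], which is designed to finish smooth problems quickly. Theorem 3 shows that the partitioning phase cannot be relied on to do that work, even with an arbitrarily large number of levels.

The matrix $A$ is ill-conditioned, and the statements are asymptotic in $\varepsilon$. However, $A$ does not depend on $\varepsilon$, and for SOO and balanced MCS its conditioning affects only the constants.

The maximizers in Theorem 3(a) and (b) lie in a slice of codimension three. Part (c) is a bound on the mean, informative for $N\ge19$, and is obtained from a small set of positions. We do not claim polynomial cost for almost every maximizer.

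## 6 Conclusions

With the default initialization list and no local search, MCS has a polynomial convergence rate under local Hölder continuity. In the worst case, its cost exponent is proportional to the dimension. This remains true on a fixed strongly concave quadratic in every dimension $N\ge4$, where SOO has polylogarithmic cost. The cause is the combination of uneven cuts with levels that count splits, and controlling the shapes of the boxes removes it.

The exact constants in the exponents remain open. So do the behavior on quadratics in dimensions two and three and the rate for almost every position of the maximizer.
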